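# The Price of Not Knowing the Opposing Network: Optimal Rates for Time-Invariant Linear Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Guarantees for competing networks usually rely on a step size chosen with both networks in view, although rival teams have no reason to disclose their topologies. This paper determines what is lost when each team is tuned from its own network alone. We consider smooth, strongly monotone games with condition number $\kappa$. The teams use time-invariant linear gradient rules with arbitrary finite memory, and both select their rule by the same recipe. If the two network diameters are only known to lie within a factor $R$ of each other, the best worst-case time constant without noise is $\Theta(\kappa\tau\min\{\sqrt R,\kappa\})$ rounds, where $\tau$ is the larger diameter. Moreover, every such recipe that improves on the order $\kappa^2\tau$ over identical networks diverges exponentially on some game over two different networks. The optimal order is attained by an anchored optimistic algorithm, which tolerates gradient noise and needs only one cross-team link in each direction.**

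***Index Terms*—Competing networks, diffusion learning, Nash equilibrium, uncoordinated step sizes, lower bounds**

## I. Introduction

In a competition between networks, agents cooperate with their teammates while reacting to an opposing team. Zhao, Cai, and Sayed [1] showed that diffusion learning approaches the Nash equilibrium of a strongly monotone game of this type. In their result the teams share one step size, and how small it must be depends on both topologies. Someone must therefore inspect both networks before the competition starts. This paper asks how fast the teams can learn when nobody does.

The works [2], [3] study two-network games in continuous time and with stochastic gradients, respectively. The work [4] extends [1] to weak cross-team topologies, still with a common step size, and reviews related multi-cluster methods. Without a network, gradient play needs on the order of $\kappa^2$ iterations to reduce the error by a constant factor. Extragradient and optimistic methods need only order $\kappa$, which is optimal for stationary linear methods [5], [6]. It is natural to expect the same acceleration over competing networks.

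A network delays the reaction of a team, so the literature on delayed games is also relevant. The work [7] proves linear convergence of an extrapolated method in bilinear games with a common delay. The work [8] determines the minimax rates for monotone problems with a common delay. The work [9] obtains optimal regret under arbitrary delays. It handles player-dependent delays by letting the players tell each other which feedback has arrived. The work [10] shows that the stability of optimistic exponential weights in bimatrix games depends on the product of the two step sizes. To our knowledge, the best rate attainable without knowledge of the opponent's time scale has not been determined.

Our contributions concern smooth, strongly monotone games and are as follows.

1) We prove the lower bound $\Omega(\kappa\tau\min\{\sqrt R,\kappa\})$ for all time-invariant linear gradient rules that both teams select by the same recipe. The bound only requires fast convergence over identical networks and the absence of exponential divergence over different ones.
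2) We give an algorithm in this class that attains the bound for every $R$, in nonlinear and nonzero-sum games.
3) We show that the diffusion algorithm of [1] remains stable when each team sets its step size from its own mixing time, without the bounded gradient disagreement assumed in [1]. Apart from its bias, and with time measured in mixing times, diffusion has the optimal order in this class when nothing is known about the opposing network.

## II. Problem Formulation

### A. Two-Network Game Setting

Teams $\mathcal N^{(1)}$ and $\mathcal N^{(2)}$ control $x\in\mathbb R^{M_1}$ and $y\in\mathbb R^{M_2}$, respectively. With $z=\mathrm{col}\{x,y\}$, Team $t$ minimizes $J^{(t)}$ over its own variable, where

$$J^{(t)}(z)\triangleq\sum_{k\in\mathcal N^{(t)}}p_kJ_k(z),\qquad F(z)\triangleq\begin{bmatrix}F^{(1)}(z)\\ F^{(2)}(z)\end{bmatrix}\triangleq\begin{bmatrix}\nabla_xJ^{(1)}(z)\\ \nabla_yJ^{(2)}(z)\end{bmatrix}\tag{1}$$

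We write $\nabla J_k$ for the gradient of $J_k$ with respect to the variable of agent $k$'s own team.

**Assumption 1** (Strong monotonicity). *For some $\nu>0$ and all $z,z'$, we have $(F(z)-F(z'))^\top(z-z')\ge\nu\|z-z'\|^2$.* □

**Assumption 2** (Lipschitz gradients). *Every $\nabla J_k$ is $L$-Lipschitz in $z$.* □

Then $F$ has a unique zero $z^\star=\mathrm{col}\{x^\star,y^\star\}$ [11, Thm. 2.3.3]. It is the unique Nash equilibrium, since each $J^{(t)}$ is convex in its own variable. Let

$$\kappa\triangleq L/\nu\ge1,\qquad \zeta\triangleq\max_k\|\nabla J_k(z^\star)\|\tag{2}$$

### B. Network Formulation

**Assumption 3** (Connectivity). *Team $t$ communicates over the graph of a primitive left-stochastic matrix $A^{(t)}=[a_{\ell k}]$, whose Perron vector contains the weights $p_k$. At least one agent in each team is an observer, meaning that it receives a fixed convex combination of the opposing agents' actions.* □

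The setting of [1] is the case in which every agent is an observer. The *network* of a team consists of its matrix and its set of observers.

We denote by $\tau_t\ge1$ the diameter of the directed graph of Team $t$, with $\tau_t=1$ for a single agent. The mixing time $m_t$ is the least $m\ge1$ for which any two columns of $(A^{(t)})^m$ are within $\ell_1$-distance $1$. For $R\in[1,\infty]$, two networks are *$R$-matched* if $\tau_1/\tau_2\le R$ and $\tau_2/\tau_1\le R$.

### C. Privately Tuned Designs

The following class adapts the stationary linear methods of [12], [6] to teams.

**Definition 1** (Linear rule). Each agent stores finitely many vectors, all initially zero. Some lie in its own team's action space, and one of these is its action. The others lie in the opponent's action space. In every round, the observers first read the opposing actions of the previous round. The agents then compute, exchange vectors once with their neighbors in the team, and compute again.

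A computation is a fixed finite list of operations of two kinds:

- forming a linear combination of vectors from the same space, with constant scalar coefficients;
- evaluating $\nabla J_k$ at a pair of stored vectors. □

The two spaces are kept distinct even if $M_1=M_2$, so the opponent affects a team's actions only through gradients. The class contains diffusion, linear gradient tracking, momentum, optimism, linear prediction of the opponent, and any fixed number of local gradient steps per round.

**Definition 2** (Private design). A private design assigns a linear rule to each network. The assignment may depend on $\nu$, $L$, and $R$. Each team applies this same assignment to its own network. □

A sequence converges with *time constant* $\theta$ if its error $e_i$ satisfies $\limsup_i\|e_i\|^{1/i}\le e^{-1/\theta}$. Define $T^\star(\kappa,R)$ as the infimum of the numbers $T$ for which some private design has the following property. For every $R$-matched pair of networks and every noiseless game satisfying Assumptions 1–3, all actions converge to their equilibrium values with time constant $T\max\{\tau_1,\tau_2\}$.

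## III. Algorithm Development

We describe both algorithms for Team 1. The first is the diffusion strategy of [1], with a separate step size for each team. It requires every agent to be an observer.

**Algorithm 1: Privately tuned diffusion.** Start from $x_{k,0}=0$. Let $z_{k,i}$ consist of agent $k$'s action $x_{k,i}$ and its observation of the opposing actions at time $i$. For $i\ge0$, set

$$x_{k,i+1}=\sum_{\ell\in\mathcal N^{(1)}}a_{\ell k}\big(x_{\ell,i}-\mu_1\widehat{\nabla J}_\ell(z_{\ell,i})\big)\tag{3}$$

Here the hat denotes a stochastic approximation. We will take $\mu_t$ proportional to $1/m_t$. Scaling a gain by one's own latency is a familiar idea in congestion control [13].

The second algorithm exploits a known bound $R$. All agents of a team play the same action, and we write $z_i=\mathrm{col}\{x_i,y_i\}$.

**Algorithm 2: Anchored optimistic learning.** Let $d_t=3\tau_t$ and $\gamma=\max\{\nu,L/\sqrt R\}$. Set $w_i=r_i=0$ for $i\le0$, and $x_i=0$ for $i\le d_1$. For $i\ge0$, set

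$$\begin{aligned}\hat g_i&=\textstyle\sum_{k\in\mathcal N^{(1)}}p_k\widehat{\nabla J}_k(z_i)\\ w_{i+1}&=w_i-\mu_1\hat g_i\\ r_{i+1}&=(1-\mu_1\gamma)r_i-\mu_1\hat g_i\\ x_{i+d_1}&=w_i+r_i+6(w_i-w_{i-d_1})\end{aligned}\tag{4}$$

The last term is an optimistic extrapolation, as in [7], and compensates for the team's own latency. The sum $w_i+r_i$ takes gradient steps while being pulled toward $w_i-r_i$, which is a moving average of its past values. This is the anchoring idea of [14]. When $R\le\kappa^2$, our tuning makes this average extend over at least $R\tau_1$ rounds, which covers the latency of every admissible opponent.

To implement (4), choose an observer as the root, and fix shortest-path trees directed away from it and toward it.

- Rounds $i+1,\dots,i+\tau_1$ broadcast $y_i$.
- The next $\tau_1$ rounds accumulate $\hat g_i$ at the root.
- The following $\tau_1$ rounds broadcast $x_{i+1+d_1}$, which therefore arrives before it is played.

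These stages are pipelined through delay lines. In the first $\tau_1$ rounds, the pipeline would produce gradients with negative indices, and these are discarded. Without noise, discarding them is a time-invariant operation: each agent subtracts $\nabla J_k(0)$ in every round and adds it back $\tau_1$ rounds later. Hence Algorithm 2 is a private design whenever $\mu_t$ depends only on $\nu,L,R$, and $\tau_t$.

## IV. Convergence Analysis

### A. Assumptions and Notation

**Assumption 4** (Gradient noise). *Conditioned on all gradient approximations with time index less than $i$, each approximation with index $i$ is unbiased and has variance at most $\sigma^2$.* □

Throughout, $\epsilon>0$ is a sufficiently small numerical constant. The letter $C$ denotes numerical constants, which are independent of $\epsilon$ until $\epsilon$ is fixed. Let $\mu_{\min}$ and $\mu_{\max}$ be the smaller and larger step sizes. For a horizon $N$, define

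$$\rho\triangleq\epsilon\nu\mu_{\min},\qquad\lambda\triangleq1+\rho,\qquad\Lambda\triangleq\sum_{i=0}^N\lambda^i,\qquad B^2\triangleq\frac{\|z^\star\|^2}{\mu_{\min}}+\mu_{\max}\sigma^2\Lambda\tag{5}$$

For random sequences, let $\langle a,b\rangle_\lambda\triangleq\sum_{i=0}^N\lambda^i\,\mathbb E\,a_i^\top b_i$, with norm $\|\cdot\|_\lambda$. All norms below are finite by Assumptions 2 and 4. We measure performance by the exponentially averaged mean-square error

$$\mathcal E_N(z)\triangleq\rho\sum_{i=0}^N\lambda^{i-N}\,\mathbb E\|z_i-z^\star\|^2\tag{6}$$

We will use $\rho\Lambda\lambda^{-N}\le2$ and, for nonnegative $V_i$, the summation-by-parts inequality

$$\sum_{i=0}^N\lambda^i(V_{i+1}-V_i)\ge\lambda^NV_{N+1}-V_0-\rho\sum_{i=0}^N\lambda^iV_i\tag{7}$$

### B. Upper Bounds

Consider Algorithm 2 on $R$-matched networks, with

$$0<\eta_t\triangleq\mu_td_t\le\epsilon\gamma/L^2,\qquad t=1,2\tag{8}$$

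Since $\nu\le\gamma\le L$, we have $\eta_t\gamma\le\eta_tL\le\epsilon$ and $\rho d_t\le\epsilon^2$. Let $S$ be the delay operator, $(Sa)_i=a_{i-1}$. For sequences that vanish at negative times,

$$\|S^ja\|_\lambda\le\lambda^{j/2}\|a\|_\lambda\le2\|a\|_\lambda,\qquad 0\le j\le2\max\{d_1,d_2\}\tag{9}$$

Put $g^{(t)}_i=F^{(t)}(z_i)$ for $i\ge0$, and $g^{(t)}_i=\hat g_i^{(t)}=0$ for $i<0$. Define

$$D^2\triangleq\nu\|z-z^\star\|_\lambda^2+\sum_{t=1}^2\Big(\gamma\|r^{(t)}\|_\lambda^2+\eta_t\|g^{(t)}\|_\lambda^2\Big)\tag{10}$$

When a statement holds for either team, we drop the team index and call the action $x$.

**Lemma 1** (Effect of extrapolation). *Under Assumptions 1–4 and (8), on $R$-matched networks, the sequence $\psi\triangleq w+r$ satisfies*

$$\|\psi-x\|_\lambda\le C\sqrt\eta\,(D+B)\tag{11}$$

$$\langle g,\psi-x\rangle_\lambda\ge2\eta\|g\|_\lambda^2-C\sqrt\epsilon\,D(D+B)-8DB\tag{12}$$

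*Proof.* Let $W=d^{-1}\sum_{j=1}^dS^j$ and $\xi=\hat g-g$. Recursion (4) gives $\psi-S^d\psi=-\eta W(2\hat g+\gamma r)$ and $x=S^d\psi-6\eta S^dW\hat g$. Therefore

$$\psi-x=\eta(6S^d-2)Wg+e,\qquad e\triangleq\eta(6S^d-2)W\xi-\eta\gamma Wr\tag{13}$$

The $\xi_i$ are orthogonal, so $\mathbb E\|(W\xi)_i\|^2\le\sigma^2/d$. Hence

$$\|e\|_\lambda\le8\sqrt{\eta\mu\sigma^2\Lambda}+2\eta\gamma\|r\|_\lambda\le\sqrt\eta\,(8B+2\sqrt\epsilon D)\tag{14}$$

Together with (9), this proves (11). We next show that

$$\sqrt{\eta_t}\,\|g^{(t)}-S^jg^{(t)}\|_\lambda\le C\sqrt\epsilon\,(D+B),\qquad1\le j\le2d_t\tag{15}$$

If $\gamma=\nu$, the left side is at most $3\sqrt{\eta_t}L\|z-z^\star\|_\lambda\le3\sqrt\epsilon D$.

Otherwise $\gamma=L/\sqrt R$. For either team $t'$, the matching condition gives $\mu_{t'}\gamma j\le2\eta_{t'}\gamma R\le2\epsilon$. Summing the identity $\psi_{i+1}-\psi_i=2(r_{i+1}-r_i)+\mu\gamma r_i$ over $j$ steps gives, for either team,

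$$\|\psi-S^j\psi\|_\lambda\le(6+4\epsilon)\|r\|_\lambda\le CD/\sqrt\gamma$$

By (9), (11), and $\eta\le1/\gamma$, it follows that $\|z-S^jz\|_\lambda\le C(D+B)/\sqrt\gamma$.

For $i\ge0$, the difference $g_i^{(t)}-g^{(t)}_{i-j}$ equals $F^{(t)}(z_i)-F^{(t)}(z_{i-j})$, with an additional term $F^{(t)}(0)$ when $i<j$. Thus

$$\|g^{(t)}-S^jg^{(t)}\|_\lambda\le CL(D+B)/\sqrt\gamma+\sqrt{8d_t}\,L\|z^\star\|$$

This yields (15), because $\eta_tL^2/\gamma\le\epsilon$ and $\sqrt{\eta_td_t}\,L\le\epsilon/\sqrt{\mu_t}$.

Finally, take the inner product of (13) with $g$. By (15),

$$6\eta\langle g,S^dWg\rangle_\lambda\ge6\eta\|g\|^2_\lambda-C\sqrt\epsilon D(D+B)$$

By (9), $2\eta\langle g,Wg\rangle_\lambda\le4\eta\|g\|_\lambda^2$. The remaining term is bounded using (14), and (12) follows. ☐

**Theorem 1** (Anchored optimistic learning). *Under Assumptions 1–4 and (8), Algorithm 2 satisfies, on every $R$-matched pair of networks and for every $N$,*

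$$\mathcal E_N(z)\le C\Big(\lambda^{-N}\|z^\star\|^2+\frac{\mu_{\max}\sigma^2}{\nu}\Big)\tag{16}$$

*The last-iterate error $\mathbb E\|z_N-z^\star\|^2$ obeys the same bound multiplied by $\mu_{\max}/\mu_{\min}$.*

*Proof.* For each team, let $V_i=(\|w_i-x^\star\|^2+\|r_i\|^2)/(2\mu)$. Expanding the squares gives

$$V_{i+1}-V_i\le-\hat g_i^\top(\psi_i-x^\star)-\gamma(1-\mu\gamma)\|r_i\|^2+\tfrac32\mu\|\hat g_i\|^2$$

Take expectations, apply (7), and use $3\mu\le\eta$. We obtain

$$\begin{aligned}&\lambda^N\mathbb EV_{N+1}+\langle g,\psi-x^\star\rangle_\lambda+(1-\epsilon)\gamma\|r\|_\lambda^2\\&\qquad\le CB^2+\frac\eta2\|g\|_\lambda^2+\frac{\epsilon\nu}2\big(\|w-x^\star\|_\lambda^2+\|r\|_\lambda^2\big)\end{aligned}\tag{17}$$

Since $w-x^\star=(x-x^\star)+(\psi-x)-r$ and $\nu\le\gamma$, inequality (11) bounds the last term by $C\epsilon(D+B)^2$.

Now split $\psi-x^\star=(x-x^\star)+(\psi-x)$ and add (17) over the two teams. By Assumption 1, the terms $\langle g,x-x^\star\rangle_\lambda$ sum to at least $\nu\|z-z^\star\|_\lambda^2$. Using (12) for the other terms gives

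$$\lambda^N\sum_t\mathbb EV^{(t)}_{N+1}+(1-\epsilon)D^2\le C\sqrt\epsilon\,(D+B)^2+CDB+CB^2$$

Fix $\epsilon$ small enough. Then $D^2\le CB^2$ and $\mathbb EV_{N+1}\le C\lambda^{-N}B^2$. Multiplying the first bound by $\rho\lambda^{-N}/\nu$ proves (16). The second bound holds at every horizon. It gives the last-iterate claim through

$$x_{i+d}-x^\star=7(w_i-x^\star)-6(w_{i-d}-x^\star)+r_i$$

and $\lambda^{2d}\le4$. ☐

**Theorem 2** (Privately tuned diffusion). *Let Assumptions 1–4 hold, let every agent be an observer, and let $0<\mu_t\le\epsilon\nu/(L^2m_t)$ for $t=1,2$. With $\bar\eta\triangleq\max_t\mu_tm_t$, Algorithm 1 satisfies, for every agent $k$ and every $N$,*

$$\mathcal E_N(z_k)\le C\Big(\lambda^{-N}\|z^\star\|^2+\frac{\mu_{\max}\sigma^2}\nu+\kappa^2\bar\eta^2\zeta^2\Big)\tag{18}$$

*Proof.* Let $z_{c,i}$ collect the two $p$-weighted centroids. Put $\tilde z=z_c-z^\star$ and $\Delta=\max_k\|z_k-z_c\|_\lambda$. Iterating (3) gives

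$$x_{k,i}-x_{c,i}=-\mu\sum_{j=1}^{i}\sum_\ell\big([A^j]_{\ell k}-p_\ell\big)\widehat{\nabla J}_\ell(z_{\ell,i-j})$$

The Dobrushin coefficient is submultiplicative, so

$$\delta_j\triangleq\max_k\sum_\ell\big|[A^j]_{\ell k}-p_\ell\big|\le2\cdot2^{-\lfloor j/m\rfloor}$$

Since $\rho m\le\epsilon^2$, both $\sum_j\delta_j\lambda^{j/2}$ and $\sum_j\delta_j^2$ are at most $Cm$. Apply the triangle inequality to the exact gradients, and orthogonality in time to the noise. Treating both teams in this way gives

$$\Delta\le C\bar\eta\big(L\|\tilde z\|_\lambda+L\Delta+\zeta\sqrt\Lambda\big)+C\sqrt{\bar\eta}\,B$$

Because $\bar\eta L\le\epsilon/\kappa$, this implies

$$\kappa\Delta\le C\epsilon\|\tilde z\|_\lambda+C\kappa\bar\eta\zeta\sqrt\Lambda+CB/\sqrt\nu\tag{19}$$

The centroid of Team $t$ takes a step of size $\mu_t$ along $-F^{(t)}(z_c)$. This direction is perturbed by noise and by a sequence of norm at most $L\Delta$. Expand

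$$V_i=\frac{\|x_{c,i}-x^\star\|^2}{2\mu_1}+\frac{\|y_{c,i}-y^\star\|^2}{2\mu_2}$$

and use (7), Assumption 1, and $\mu_tL^2\le\epsilon\nu$. The result is

$$\nu\|\tilde z\|_\lambda^2\le B^2+3\epsilon\nu\big(\|\tilde z\|_\lambda^2+\Delta^2\big)+2\nu\kappa\Delta\|\tilde z\|_\lambda$$

For small $\epsilon$, this and (19) give $\|\tilde z\|_\lambda^2+\Delta^2\le C(B^2/\nu+\kappa^2\bar\eta^2\zeta^2\Lambda)$. Multiplying by $\rho\lambda^{-N}$ proves (18). ☐

### C. Lower Bound

Let $\kappa\ge64$ and $\kappa_0\triangleq\kappa/2$. The hard instances are scalar, noiseless, regularized bilinear games, of the type simulated in [1].

For an integer $\tau\ge1$, the *test network* is the directed cycle $0\to1\to\cdots\to\tau\to0$, in which every agent is an observer. Its weights are

$$a_{k-1,k}=1\quad(1\le k\le\tau),\qquad a_{\tau0}=\frac1{2\tau},\qquad a_{00}=1-\frac1{2\tau}$$

The diameter is $\tau$, and $p_0=2/3$. The mixing time is at most $\tau$, because $[A^\tau]_{0k}\ge(1-\frac1{2\tau})^\tau\ge\frac12$ for every $k$.

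In a *test instance*, Teams 1 and 2 use test networks with diameters $\tau$ and $\tau'$. Every agent observes the last agent of the opposing cycle. We denote the actions of these two last agents by $x_i$ and $y_i$. The game is

$$J^{(1)}=-J^{(2)}=\frac\nu2x^2+\beta xy-\frac\nu2y^2-x,\qquad0\le\beta\le L/2\tag{20}$$

Agent $0$ of Team $t$ has cost $\frac32J^{(t)}$, and all other costs are zero. Assumptions 1–3 hold and $\zeta=0$. The equilibrium is $x^\star=\nu/(\nu^2+\beta^2)$, $y^\star=\beta x^\star/\nu$.

We consider private designs with the following two properties on the test instances, for every $\beta\in[0,L/2]$.

- **(P1)** If $\tau=\tau'$, then $(x_i,y_i)$ converges to $z^\star$ with time constant $T\tau$.
- **(P2)** If the networks are $R$-matched, then $\limsup_i\|(x_i,y_i)\|^{1/i}\le1$.

The next lemma uses the conformal mapping method for gain margins [15], which was applied to optimization algorithms in [16].

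**Lemma 2** (Gain constraints). *Under (P1) and (P2), there are real-analytic functions $G_\tau$ on $[0,\infty)$ with $G_\tau(0)=\kappa_0$ and*

$$1+G_\tau(s)^2\ge\frac{\kappa_0^2}{(1+T\tau s)^2}\tag{21}$$

*For every $R$-matched pair, the product $f=G_\tau G_{\tau'}$ satisfies*

$$f(s)>-1\quad\text{and}\quad\frac{sf'(s)}{1+f(s)}\ge-2\qquad\text{for }s>0\tag{22}$$

$$f(s)\le4\qquad\text{for }s\ge1/\max\{\tau,\tau'\}\tag{23}$$

*Proof.* Let $X(\omega)=(1-\omega)\sum_ix_i\omega^i$, and define $Y$ similarly. The vectors that Team 1 stores in the opponent's space are fixed linear filters of $y$. They enter its own space only through the gradient of agent $0$, where they are multiplied by $\beta$. The same holds for Team 2 with $-\beta$ in place of $\beta$. Consequently,

$$X=U_\tau-\beta H_\tau Y,\qquad Y=\beta H_{\tau'}X\tag{24}$$

where $U_\tau$ and $H_\tau$ are real rational functions that do not depend on $\beta$. Both teams use the same family $\{H_\tau\}$, by Definition 2. Information needs $\tau$ exchanges to travel from agent $0$ to agent $\tau$, so $H_\tau(\omega)=O(\omega^\tau)$ at the origin.

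With $P=L^2H_\tau H_{\tau'}/4$, we get

$$\big(1+(2\beta/L)^2P\big)X=U_\tau\tag{25}$$

Property (P1) with $\beta=0$ gives $U_\tau(1)=1/\nu$. Thus $U_\tau$ has finitely many zeros.

Let $\Omega$ be the disc $|\omega|<e^{1/(T\tau)}$ if $\tau=\tau'$, and the unit disc otherwise. By (P1) and (P2), $X$ and $Y$ are analytic in $\Omega$ for every $\beta$.

Suppose that $P$ has a pole in $\Omega$, or takes a value in $(-\infty,-1]$ there. Since $P(0)=0$, the function $P$ is nonconstant, and so it is an open map to the Riemann sphere. It then takes infinitely many values of the form $-(L/2\beta)^2$ in $\Omega$, with $0<\beta<L/2$. By (25), each of these values produces a different zero of $U_\tau$, which is a contradiction. Hence $\varphi=\sqrt{1+P}$ is analytic in $\Omega$ and has positive real part.

The case $\tau=\tau'$ shows that $H_\tau$ has no pole in $|\omega|<e^{1/(T\tau)}$. Evaluating (24) at $\omega=1$ with $\beta>0$ gives $H_\tau(1)=y^\star/(\beta x^\star)=1/\nu$. Define $G_\tau(s)=\frac L2H_\tau(e^{-s})$, so that $G_\tau(0)=\kappa_0$.

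By the Schwarz–Pick lemma, an analytic function $\Phi$ with positive real part on $\operatorname{Re}s>-\alpha$ satisfies $|\Phi'(s)|\le\operatorname{Re}\Phi(s)/(\operatorname{Re}s+\alpha)$. Applied to $\Phi(s)=\varphi(e^{-s})$ at real $s$, it gives

$$\Big|\frac{d}{ds}\log(1+f(s))\Big|\le\frac2{s+\alpha}$$

Taking $\alpha=0$ proves (22). When $\tau=\tau'$ we may take $\alpha=1/(T\tau)$, and integration from $0$ proves (21).

Finally, $(\varphi-1)/(\varphi+1)$ maps the unit disc into itself and vanishes at the origin to order at least $\max\{\tau,\tau'\}$. By the Schwarz lemma, its modulus at $e^{-s}$ is at most $1/e$ in the range of (23). There, $1+f\le\big(\frac{e+1}{e-1}\big)^2<5$. ☐

Inequality (22) limits how quickly the product of two gains can fall. One gain could still fall quickly if the other falls slowly. We will show that this trade cannot succeed at all network sizes at once. The following inequality does so without losing a logarithmic factor.

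**Lemma 3** (Level-set inequality). *Let $q\ge0$ and $\Gamma\ge1/4$ be measurable functions on $[0,\chi]$, and define*

$$h(v)\triangleq\inf_{0\le u\le\chi}\Big[q(u)+\frac{e^{u-v}}{32\,\Gamma(u)}\Big]$$

*Then*

$$\int_0^\chi h(v)\,dv\le\int_0^\chi q(u)\Big(1+\frac1{8\Gamma(u)}\Big)du+\frac12\tag{26}$$

*Proof.* Let $\bar q=q\,(1+1/(8\Gamma))$. Fix a level $c>0$ and put $l(c)=\max\{0,\log(1/(2c))\}$.

If $\bar q(u)\le c$, then $q(u)\le c\,(1-1/(16\Gamma(u)))$, because $1/(1+2a)\le1-a$ for $0\le a\le1/2$. For $v\ge u+l(c)$ we have $e^{u-v}\le2c$, and therefore $h(v)\le c$.

Let $u_0$ be the infimum of the points with $\bar q(u)\le c$, or $u_0=\chi$ if there are none. Then $\bar q>c$ on $[0,u_0)$, while $\{v\in[0,\chi]:h(v)>c\}$ lies in $[0,u_0+l(c)]$. Thus the Lebesgue measures satisfy $|\{h>c\}|\le|\{\bar q>c\}|+l(c)$. Integrate over $c$ and use $\int_0^\infty l(c)\,dc=1/2$. ☐

**Theorem 3** (Speed versus stability). *Let $\kappa\ge64$ and $R\in[1,\infty]$. Every private design with properties (P1) and (P2) satisfies*

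$$T\ge\frac{\kappa\min\{\sqrt R,\kappa\}}{2500}\tag{27}$$

*Proof.* Relations (21) and (23) at $s=1/\tau$ give $T\ge\kappa_0/\sqrt5-1\ge\kappa/6$. This settles the case $R<2$. For $R\ge2$, define $Q\ge1$ and $\chi\ge0$ by

$$Q=e^{2\chi}=\min\{R/2,\ \kappa_0^2/1024\}$$

*Step 1: Normalized gains.* For real $a\ge0$, let $\tau(a)=\lceil e^a\rceil\in[e^a,2e^a]$. The networks indexed by $a$ and $a'$ are $R$-matched whenever $|a-a'|\le2\chi$. For $0\le u\le2\chi$, define

$$\Gamma_a(u)\triangleq\frac{e^u}{\kappa_0}\,G_{\tau(a)}\Big(\frac{e^{u-a}}T\Big)$$

and let $E_a(u)=\log\Gamma_a(u)$ wherever $\Gamma_a(u)>0$.

Let $u\le\chi$ and $0\le s\le e^{u-a}/T$. Then (21) gives

$$G_{\tau(a)}(s)^2\ge\kappa_0^2e^{-2u}/9-1\ge\kappa_0^2e^{-2u}/16$$

Since $G_{\tau(a)}(0)>0$, continuity yields

$$\Gamma_a(u)\ge1/4,\qquad0\le u\le\chi\tag{28}$$

If $a-u=a'-u'$, then $\Gamma_a(u)$ and $\Gamma_{a'}(u')$ evaluate two $R$-matched gains at the same point $s$. When both are positive, (22) reads $sf'/f\ge-2-2/f$. Equivalently,

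$$E_a'(u)+E_{a'}'(u')\ge-\frac{2e^{u+u'}}{\kappa_0^2\,\Gamma_a(u)\Gamma_{a'}(u')}\tag{29}$$

*Step 2: The interval $[0,\chi]$.* Taking $a=a'$ in (29) and using (28) shows that

$$q_a(u)\triangleq E_a'(u)+16e^{2u}/\kappa_0^2\ge0,\qquad0\le u\le\chi$$

Define

$$I(a)\triangleq\int_0^\chi q_a(u)\Big(1+\frac1{8\Gamma_a(u)}\Big)du\ge0$$

We have $\int_0^\chi E_a'/\Gamma_a\,du\le1/\Gamma_a(0)\le4$ and $\int_0^\chi16e^{2u}\kappa_0^{-2}\,du\le1/128$. Therefore

$$I(a)\le E_a(\chi)+\log4+\frac12+\frac3{256}\tag{30}$$

The function $I$ is bounded on bounded intervals, since such an interval involves only finitely many networks.

*Step 3: Some gain stays large on $[\chi,2\chi]$.* We claim that $\Gamma_a(2\chi)>1/16$ for some $a\ge2\chi$. Suppose otherwise.

For $b\ge0$, let $h_b$ be the function of Lemma 3 built from $q(u)=q_{b+u}(u)$ and $\Gamma(u)=\Gamma_{b+u}(u)$. These are left-continuous in $u$, so the infimum may be restricted to rational $u$. Hence $h_b(v)$ is jointly measurable in $(b,v)$.

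Fix $a\ge2\chi$, and let $u_a\in(\chi,2\chi]$ be the first point at which $\Gamma_a=1/16$. For $u'\in[\chi,u_a]$, put $v=2\chi-u'$ and $b=a-u'$. Apply (29) to network $a$ at $u'$ and network $b+u$ at $u$, for any $u\in[0,\chi]$. Since $\Gamma_a(u')\ge1/16$ and $32Q/\kappa_0^2\le1/32$, we get

$$-E_a'(u')\le q_{b+u}(u)+\frac{e^{u-v}}{32\,\Gamma_{b+u}(u)}$$

Minimize over $u$, integrate over $u'\in[\chi,u_a]$, and use $h_b\ge0$. This gives

$$E_a(\chi)+\log16\le\int_0^\chi h_{a-2\chi+v}(v)\,dv\tag{31}$$

By (30), the left side is at least $I(a)+4/5$. Now integrate over $a\in[2\chi,N]$. Using Tonelli's theorem, Lemma 3, and Tonelli's theorem again, we obtain

$$\begin{aligned}\int_{2\chi}^NI(a)\,da+\frac45(N-2\chi)&\le\int_0^{N-\chi}\!\!\int_0^\chi h_b(v)\,dv\,db\\&\le\int_0^{N-\chi}\!\!\int_0^\chi q_{b+u}(u)\Big(1+\frac1{8\Gamma_{b+u}(u)}\Big)du\,db+\frac N2\\&\le\int_0^NI(a)\,da+\frac N2\end{aligned}$$

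Thus $\frac3{10}N\le\frac85\chi+\int_0^{2\chi}I(a)\,da$ for all large $N$, which is impossible. The claim follows.

*Step 4: Conclusion.* Take $a$ as in Step 3. Let $f=G_{\tau(a)}G_{\tau(a-2\chi)}$ and $s_0=Qe^{-a}/T$. Then

$$f(s_0)=\frac{\kappa_0^2}Q\,\Gamma_a(2\chi)\,\Gamma_{a-2\chi}(0)\ge\frac{\kappa_0^2}{64Q}\ge16$$

By (23), $s_0<1/\tau(a)$. Integrating (22) between these two points gives

$$\frac{\kappa_0^2}{64Q}\le1+f(s_0)\le\frac5{(\tau(a)s_0)^2}\le\frac{5T^2}{Q^2}$$

Hence $T^2\ge\kappa_0^2Q/320$. Since $Q\ge\min\{R,\kappa^2\}/4096$, inequality (27) follows. ☐

In particular, suppose that a private design satisfies (P1) with $T<\kappa^2/2500$. Then, for every $R>(2500\,T/\kappa)^2$, its actions grow exponentially on some $R$-matched test instance. For an accelerated design with $T=O(\kappa)$, a constant ratio between the diameters already produces divergence.

### D. The Optimal Time Constant

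**Theorem 4** (Price of private tuning). *Let $\kappa\ge64$.*

1) *For every $R\in[1,\infty]$,*

$$\frac{\kappa\min\{\sqrt R,\kappa\}}{2500}\le T^\star(\kappa,R)\le C\kappa\min\{\sqrt R,\kappa\}\tag{32}$$

2) *Consider all noiseless instances of Assumptions 1–3 in which $\zeta=0$ and every agent is an observer. With $\mu_t=\epsilon\nu/(L^2m_t)$, Algorithm 1 has time constant $C\kappa^2\max\{m_1,m_2\}$ on these instances. Any private design with time constant $T\max\{m_1,m_2\}$ on all of them has $T\ge\kappa^2/2500$.*

*Proof.* Both lower bounds follow from Theorem 3. For the second, take $R=\infty$ and recall that the test instances have $\zeta=0$ and $m_t\le\tau_t$.

Under the stated conditions, Theorems 1 and 2 give squared errors of order $\lambda^{-N}$. The time constant is therefore at most $4/\rho$. Equality in (8) gives

$$\frac1\rho=\frac{3L^2}{\epsilon^2\nu\gamma}\max_t\tau_t=\frac{3}{\epsilon^{2}}\,\kappa\min\{\sqrt R,\kappa\}\max_t\tau_t$$

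For Algorithm 1, $1/\rho=\epsilon^{-2}\kappa^2\max_tm_t$. ☐

## V. Scope of the Lower Bound

### A. Different Designs for the Two Teams

Suppose that the teams agree on labels in advance and use different assignments of linear rules, while (P1) and (P2) still hold. Let $f_{\tau,\tau'}(s)=P(e^{-s})$, with $P$ formed from the two teams' transfer functions. The proof of Lemma 2 still gives (22) and (23). Evaluating (25) at $\omega=1$ gives $f_{\tau,\tau}(0)=\kappa_0^2$, so (21) holds with $f_{\tau,\tau}$ in place of $G_\tau^2$.

Take $\tau=\lfloor\min\{R,\kappa_0/5\}\rfloor$. At $s=1/T$,

$$f_{1,\tau}\,f_{\tau,1}=f_{1,1}\,f_{\tau,\tau}\ge\Big(\frac{\kappa_0^2}{5\tau}\Big)^2>16$$

Both factors on the left exceed $-1$. They are therefore positive, and one of them is at least $\kappa_0^2/(5\tau)$. The argument of Step 4 then gives $T\ge\kappa_0\sqrt\tau/5$.

Thus the order $\kappa\sqrt R$ remains optimal for $R\le\kappa$, even with different designs. For larger $R$, this argument gives only $\Omega(\kappa^{3/2})$, and we do not determine whether labels help.

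### B. Methods Outside the Class

Theorem 3 does not cover periodic or other time-varying coefficients, data-dependent step sizes, or methods that differentiate with respect to the opponent's variable. It also excludes protocols in which a team decodes the opponent's latency and retunes itself. Indeed, if the teams disclose their diameters, both can run Algorithm 2 with $d=3\max\{\tau_1,\tau_2\}$ and $\gamma=L$. The proof of Theorem 1 then gives the time constant $O(\kappa\max\{\tau_1,\tau_2\})$.

## VI. Conclusion

For private designs built from time-invariant linear rules, uncertainty by a factor $R$ about the opponent's diameter slows equilibrium learning in strongly monotone games by a factor of order $\min\{\sqrt R,\kappa\}$. Within this class, acceleration from $\kappa^2$ to $\kappa$ requires knowledge of the opposing network's time scale. Without that knowledge, diffusion already has the best worst-case order per mixing time, apart from its bias. It remains open whether the same law holds for periodic rules, and for labeled teams when $R>\kappa$.
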